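# Farkas' Lemma for Convex Systems with Common Directions of Recession

Claude

*Autonomous unpublished manuscript*

The nonasymptotic Farkas' lemma of Dinh, Goberna and López requires either a closed characteristic cone or a solid one together with the absence of common directions of recession. Later duality theorems allow these directions to form a linear subspace. We prove the lemma, with multipliers that need not be attained, under a weaker recession condition which admits infinitely many nonaffine constraints decreasing along a nonpolyhedral cone of common directions. The index set is arbitrary and the space is locally convex; in infinite dimensions the condition includes solidity and termination requirements. In $\mathbb{R}^n$, for real-valued constraints and a constraint set whose interior contains a solution, no weaker condition on the recession cones is sufficient. In Banach spaces, among the systems whose solution set has interior points, we characterize those for which the lemma persists under a specified class of linear extensions.

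## 1. Introduction

Let $X$ be a real locally convex Hausdorff space and let $T$ be any index set. We study the consequences of the system

$$\sigma:=\{f_t(x)\le 0,\ t\in T;\ x\in C\}$$

under the standing assumption

(**A**) the set $C\subset X$ is nonempty, closed and convex, and each $f_t:X\to\mathbb{R}\cup\{+\infty\}$ is proper, convex and lower semicontinuous (l.s.c.).

Denote by $A$ the solution set of $\sigma$, and put

$$K:=\operatorname{cone}\Big(\bigcup_{t\in T}\operatorname{epi}f_t^*\cup\operatorname{epi}\delta_C^*\Big),\qquad R:=C^\infty\cap\{z\mid f_t^\infty(z)\le0,\ t\in T\}.$$

For $v\in X^*$ and $\alpha\in\mathbb{R}$, consider the statements

(*i*) $v(x)\ge\alpha$ for all $x\in A$;

(*ii*) $-(v,\alpha-\rho)\in K$ for all $\rho>0$;

(*iii*) $\displaystyle\sup_{\lambda\in\mathbb{R}_+^{(T)}}\ \inf_{x\in C}\Big\{v(x)+\sum_{t\in T}\lambda_tf_t(x)\Big\}\ge\alpha$.

Here $\lambda$ has finite support, and the sum extends over that support. Dinh, Goberna and López [3, Theorem 4.4] proved that these statements are equivalent when $A\neq\emptyset$ and one of the following conditions holds:

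(**C**) $K$ is weak\*-closed;

(**D**) $R=\{0\}$ and, if $\dim X=\infty$, $K$ has nonempty interior.

Condition (**C**) also gives attainment in (*iii*), and closedness conditions of this kind have since been turned into characterizations [4, 5, 9]. To apply them one has to understand the closure of a dual set built from all the constraints. Condition (**D**) is instead checked on recession cones. The most general versions of it that we know for arbitrary $X$ and $T$, in [10] and [6, Theorem 3.1], weaken solidity and require $R\cap\{v\le 0\}$ to be a linear subspace.

This paper removes the linearity requirement. Given a common direction of recession, we discard the constraints which are not constant along it, and we repeat the operation on what remains. Our condition (**E**) asks that each direction be uniformly interior to the recession cones of the discarded constraints, apart from finitely many strictly feasible ones. In infinite dimensions it also asks that the process terminate and that the systems met along the way be solid in a weak sense.

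Section 2 fixes the notation, and Section 3 gives the consistency result that we need. Section 4 proves Farkas' lemma under (**E**). Section 5 contains two converses. The first shows that in $\mathbb{R}^n$ the condition is the weakest possible for prescribed recession cones and a prescribed set of strictly feasible constraints, provided that the $f_t$ are real-valued and $A$ meets $\operatorname{int}C$. The second concerns Banach spaces and systems with $\operatorname{int}A\ne\emptyset$. It shows that an explicit special case of (**E**) is equivalent to the validity of the lemma for all consistent linear extensions of $\sigma$, as defined there. Section 6 treats convex programs.

## 2. Preliminaries

We assume $0\notin T$ and write $f_0:=\delta_C$ and $\overline T:=T\cup\{0\}$. By a *system* $\tau$ we mean any family of constraints $f_t\le0$ with $f_t$ proper, l.s.c. and convex. Subsystems are identified with their index sets, and $A(\tau)$ is the solution set of $\tau$.

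We write $\operatorname{cone}B$ for the convex cone generated by $B\cup\{0\}$, $B^\circ$ for the negative polar cone, $B^\perp$ for the annihilator, and $\operatorname{core}B$ for the algebraic interior. The recession cone of $f_t$ is

$$R_t:=\{z\mid f_t^\infty(z)\le0\}=(\operatorname{dom}f_t^*)^\circ ,$$

and $f_t(x+z)\le f_t(x)$ for $x\in X$ and $z\in R_t$ (see [3, Section 2]). We set

$$R(\tau):=\bigcap_{t\in\tau}R_t,\qquad N(\tau):=R(\tau)\cap-R(\tau),$$

$$D(\tau):=\bigcup_{t\in\tau}\operatorname{dom}f_t^*,\qquad K(\tau):=\operatorname{cone}\Big(\bigcup_{t\in\tau}\operatorname{epi}f_t^*\cup\{(0,1)\}\Big).$$

An empty intersection is $X$, and the argument is omitted when $\tau=\sigma$. The projection of $K(\tau)$ on $X^*$ is $\operatorname{cone}D(\tau)$. Since $f_t=f_t^{**}$, a point $x$ solves $\tau$ if and only if $u(x)\le\beta$ for all $(u,\beta)\in K(\tau)$.

We use the Moreau–Rockafellar formula [13, Section 2.8]: if $g_1,\dots,g_m$ are proper convex functions, all finite at some point at which all but at most one are continuous, then

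$$\operatorname{epi}(g_1+\dots+g_m)^*=\operatorname{epi}g_1^*+\dots+\operatorname{epi}g_m^*. \tag{1}$$

The implications $[(ii)\Rightarrow(iii)\Rightarrow(i)]$ always hold, the first by Fenchel's inequality. By (1), $[(iii)\Rightarrow(ii)]$ holds when all the $f_t$, $t\in\overline T$, are finite and continuous at a common point.

We say that a consistent system $\tau$ has the *Farkas property* if

$$\sup_{x\in A(\tau)}w(x)=h_\tau(w):=\inf\{\beta\mid(w,\beta)\in K(\tau)\}\quad\text{for all }w\in X^*.$$

The inequality $\le$ is automatic. For $\sigma$, the property says that (*i*), (*ii*) and (*iii*) are equivalent for all $v$ and $\alpha$.

The Mackey topology of a weak\*-closed subspace $Y\subset X^*$ will be that of the dual pair $(Y,X/Y^\perp)$.

**Definition 2.1.** A system $\tau$ is *quasi-solid* if
$$(u_0+U)\times\{\beta_0\}\subset K(\tau)$$
for some $(u_0,\beta_0)$ and some Mackey neighborhood $U$ of zero in a weak\*-closed subspace $Y$ of finite codimension in $N(\tau)^\perp$.

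This adapts the quasicontinuity used in [6, 10]. If $\dim X<\infty$, every system is quasi-solid (take $Y=\{0\}$). So is every system for which $K(\tau)$ has weak\* or Mackey interior points. The definition also gives the next statement at once.

**Lemma 2.2.** *If $\tau\subset\tau'$, $\tau$ is quasi-solid, and $N(\tau')$ has finite codimension in $N(\tau)$, then $\tau'$ is quasi-solid.*

## 3. Consistency

**Lemma 3.1.** *Let $\tau$ be quasi-solid and suppose that $R(\tau)=N(\tau)$. If $(0,-1)\notin K(\tau)$, then $\tau$ is consistent.*

**Proof.** Put $L:=N(\tau)^\perp$ and take $Y,U,u_0,\beta_0$ from Definition 2.1. By the bipolar theorem, $\operatorname{cone}D(\tau)$ is weak\*-dense in $L$. Its image in the finite-dimensional Hausdorff space $L/Y$ therefore contains a basis. Choose $(u_j,\beta_j)\in K(\tau)$, $j=1,\dots,m$, such that the classes of the $u_j$ form this basis.

The map $(u,s)\mapsto u+\sum_js_ju_j$ is a weak\* isomorphism of $Y\times\mathbb{R}^m$ onto $L$, and hence a Mackey isomorphism. The cone $K(\tau)$ contains all the points

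$$\Big(u_0+u+\sum_{j=1}^m s_ju_j,\ \gamma\Big),\qquad u\in U,\quad 0<s_j<1,\quad\gamma>\sum_{j=0}^m|\beta_j|,$$

so it has Mackey interior points in $L\times\mathbb{R}$.

Since $K(\tau)\ne L\times\mathbb{R}$, the separation theorem gives $(x,r)\in X\times\mathbb{R}$, not in $N(\tau)\times\{0\}$, such that $u(x)\le r\beta$ for all $(u,\beta)\in K(\tau)$. Testing on $(0,1)$ gives $r\ge0$. If $r=0$, then $x\in R(\tau)=N(\tau)$, which has been excluded. Thus $r>0$, and $x/r$ solves $\tau$. $\square$

This is the separation argument of [3, Theorem 3.5], carried out modulo $N(\tau)$. It belongs to the line of results that starts with Fan [8] and continues in [12, Theorem 21.3], [11], [10] and [6], and we do not regard it as new.

## 4. Farkas' Lemma under a Weaker Recession Condition

For a system $\tau$ and $z\in R(\tau)$, let

$$\tau_z:=\{t\in\tau\mid -z\in R_t\}$$

be the subsystem of the constraints that are constant along $z$. A *chain* is a finite or infinite sequence of systems

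$$\tau^0=\sigma,\qquad \tau^j=(\tau^{j-1})_{z_j},\qquad z_j\in R(\tau^{j-1})\setminus N(\tau^{j-1}). \tag{2}$$

The members of chains, including $\sigma$, are the *reductions* of $\sigma$. They depend only on the cones $R_t$.

An index $t\in T$ is called *strict* if $f_t$ is real-valued, continuous, and negative at some point of $A$. The index $0$ is strict if $A\cap\operatorname{int}C\neq\emptyset$. Condition (**E**) is the conjunction of the following two:

(**E1**) for each reduction $\tau$ and each $z\in R(\tau)\setminus N(\tau)$ there is a finite set $J\subset\tau$ of strict indices such that

$$z\in\operatorname{core}\bigcap\{R_t\mid t\in\tau\setminus(\tau_z\cup J)\}; \tag{3}$$

(**E2**) every reduction is quasi-solid, and every chain is finite.

The subspaces $N(\tau^j)$ increase strictly along a chain, so (**E2**) is automatic when $\dim X<\infty$. Under (**D**), $\sigma$ is its only reduction and (**E1**) is vacuous. Hence (**D**) implies (**E**).

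**Theorem 4.1 (Nonasymptotic Farkas' lemma).** *Let $\sigma$ be a consistent system satisfying* (**A**) *and* (**E**). *Then* (*i*), (*ii*) *and* (*iii*) *are equivalent for every $v\in X^*$ and $\alpha\in\mathbb{R}$.*

**Proof.** We shall prove the following claim: a reduction $\tau$ has the Farkas property whenever all the systems $\tau_z$, $z\in R(\tau)\setminus N(\tau)$, have it. If $\sigma$ lacked the property, the claim would produce an infinite chain, contrary to (**E2**).

Suppose then that $w\le\beta$ on $A(\tau)$, and let $\rho>0$. We must show that $(w,\beta+\rho)\in K(\tau)$. Since $A(\tau)\ne\emptyset$, the functional $w$ is nonpositive on $R(\tau)$ and vanishes on $N(\tau)$.

*Case 1: $R(\tau)\cap\ker w=N(\tau)$.* The system $\tau':=\tau\cup\{\beta+\rho-w(x)\le0\}$ is inconsistent and satisfies $R(\tau')=N(\tau')=N(\tau)$. By Lemmas 2.2 and 3.1,

$$(0,-1)\in K(\tau)-\mu\,(w,\beta+\rho)$$

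for some $\mu\ge0$. Consistency of $\tau$ forces $\mu>0$, and so $(w,\beta+\rho)\in K(\tau)$.

*Case 2: there is $z\in R(\tau)\setminus N(\tau)$ with $w(z)=0$.* Take $J$ from (**E1**), and let $Q$ be the intersection in (3). Put

$$A_t:=\{x\mid f_t(x)\le0\},\qquad B:=A(\tau_z)\cap\bigcap_{t\in J}A_t.$$

We first check that $w\le\beta$ on $B$. Fix $x_0\in A$ and let $y\in B$. Since $Q$ is a cone and $z\in\operatorname{core}Q$, there is $s>0$ such that $y-x_0+sz\in Q$. Then

$$f_t(y+sz)\le f_t(x_0)\le0\quad\text{for }t\in\tau\setminus(\tau_z\cup J),$$

while $f_t(y+sz)\le f_t(y)\le0$ for $t\in\tau_z\cup J$. Thus $y+sz\in A(\tau)$ and $w(y)=w(y+sz)\le\beta$.

For each $t\in J$ there is a point in $A\cap\operatorname{int}A_t$. If $J\neq\emptyset$, the average of these points belongs to $A$ and to every $\operatorname{int}A_t$, $t\in J$. Formula (1), applied to indicator functions, gives

$$(w,\beta)=(w',\beta')+\sum_{t\in J}(w_t,\beta_t),$$

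where $w'\le\beta'$ on $A(\tau_z)$ and $w_t\le\beta_t$ on $A_t$. The Farkas property of $\tau_z$ yields $(w',\beta'+\rho)\in K(\tau_z)\subset K(\tau)$.

It remains to see that $(w_t,\beta_t)\in K(\tau)$ for $t\in J$. If $t=0$, this pair belongs to $\operatorname{epi}\delta_C^*$. Otherwise $f_t$ is real-valued and takes a negative value, so Slater's multiplier theorem gives $\lambda\ge0$ with $w_t-\lambda f_t\le\beta_t$ on $X$. If $\lambda>0$, then $(w_t,\beta_t)\in\lambda\operatorname{epi}f_t^*$. If $\lambda=0$, then $w_t=0$ and $\beta_t\geq 0$. This proves the claim. $\square$

**Remark 4.2.** To obtain $[(i)\Leftrightarrow(iii)]$ for one given $v$, it is enough that $\sigma\cup\{v(x)\le\gamma\}$ be consistent and satisfy (**E**) for some $\gamma$. Indeed, (*i*) implies $\gamma\ge\alpha$, and Theorem 4.1 gives, for each $\rho>0$, an inequality

$$v+\mu(v-\gamma)+\sum_t\lambda_tf_t\ge\alpha-\rho\quad\text{on }C,$$

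with $\mu\ge0$. Dividing by $1+\mu$ gives (*iii*).

We may also adjoin all the constraints $\delta_C+\sum_t\lambda_tf_t\le0$, since they affect neither (*i*) nor (*iii*). For the ordinary Lagrangian dual and a linear objective, the hypotheses of [6, Theorem 3.1] make the resulting system quasi-solid with a linear recession cone. The equality of optimal values in that theorem is thus, for linear objectives, the case in which no reduction takes place.

Eliminating constraints that decrease along a direction of recession is an old device. It underlies the retractive and horizon directions of Bertsekas and Tseng [2], and the treatment of "dirty" variables by Basu, Martin and Ryan [1]. Rockafellar's consistency theorem [12, Theorem 21.4] allows finitely many affine constraints to decrease.

Unlike Rockafellar's hypothesis and (**D**), condition (**E**) does not imply a consistency theorem of Fan's type. The inconsistent system $\{n-x\le0,\ n\in\mathbb{N}\}$ in $\mathbb{R}$ satisfies (**E**), although all its finite subsystems are consistent. This explains the role of the point $x_0$ in Case 2.

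**Example 4.3.** Let $C=X=\ell^2\times\ell^2\times\mathbb{R}$, with points $(y,p,s)$. Let $(g_i)_{i\in I}$ be any family of convex $\frac12$-Lipschitz functions on $\ell^2\times\ell^2$ with $g_i(0)\le0$, and consider

$$\|y\|^2-1\le0,\qquad y_1^2\le0,\qquad\|p\|+s\le0,\qquad g_i(y,p)+s\le0\quad(i\in I).$$

Here $R=\{(0,p,s)\mid\|p\|+s\le0\}$ is an infinite-dimensional Lorentz cone. Every nonzero $z\in R$ is interior to $\{\frac12\|(y,p)\|+s\le0\}$, which lies in the recession cone of each constraint indexed by $I$. The third constraint is strict. Apart from $x\in C$, the system $\sigma_z$ consists of the first two constraints, and its recession cone is the subspace $\{y=0\}$. Thus (**E1**) holds and all chains are finite.

For $\|a\|,\|b\|\le1$ we have $((a,0,0),2)\in K(\sigma_z)$ and $((a,b,1),2)\in K$. Hence (**E2**) holds, and Theorem 4.1 applies.

Now take $v(y,p,s)=y_1$ and $\alpha=0$. The cone $R\cap\{v\le0\}=R$ is not a subspace, so the recession hypotheses of [3, 6] fail. Slater's condition fails because of the second constraint.

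Condition (**C**) fails as well, since the supremum in (*iii*) is not attained. In a nonnegative Lagrangian, letting $s\to-\infty$ eliminates the constraints involving $s$, and setting $y=0$ eliminates the first one. What remains is $y_1+\lambda y_1^2$, which takes negative values.

**Example 4.4.** In (**E2**), quasi-solidity of $\sigma$ alone would not suffice. In $\ell^2\times\mathbb{R}$, the system $\{\pm y_n\le0,\ n\in\mathbb{N};\ \|y\|+s\le0\}$ is quasi-solid, satisfies (**E1**), and has only finite chains. If $a\in\ell^2$ has infinite support, then $v=(a,0)$ vanishes on $A$, but the supremum in (*iii*) is $-\infty$.

We next give a special case of (**E**) which involves no recursion. Put $E:=R-R$ and $\sigma_E:=\{t\in\overline T\mid E\subset R_t\}$. Condition (**F**) consists of

(**F1**) $z\in\operatorname{core}\bigcap\{R_t\mid t\in\overline T,\ -z\notin R_t\}$ for every $z\in R$;

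(**F2**) $\dim(E/N)<\infty$;

(**F3**) $\sigma_E$ is quasi-solid.

**Proposition 4.5.** *Under* (**F1**) *and* (**F2**) *there is $z\in R$ with $\sigma_z=\sigma_E$, and $R(\sigma_E)=E$. Condition* (**F**) *implies* (**E**), *with $J=\emptyset$ throughout.*

**Proof.** Let $z\in R$. If $y\in R(\sigma_z)$, then (**F1**) gives $y+sz\in R$ for large $s$. Consequently

$$R(\sigma_z)=R-\mathbb{R}_+z. \tag{4}$$

If the class of $z$ is interior to $R/N$ in the finite-dimensional space $E/N$, the right-hand side is $E$. This proves the first assertion.

For any $z\in R$, the system $\sigma_z$ inherits (**F1**). Indeed, given $y\in R(\sigma_z)$, apply (**F1**) to $y+sz\in R$ and observe that the cones $R_t$, $t\in\sigma_z$, are invariant under translation by $\mathbb{R}z$. By (4), $R(\sigma_z)$ still spans $E$.

By induction, every reduction $\tau$ satisfies (**F1**), contains $\sigma_E$, and has $N\subset N(\tau)\subset E$. Thus (**E1**) holds and chains have at most $\dim(E/N)$ steps. Each reduction is quasi-solid by (**F3**) and Lemma 2.2. $\square$

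## 5. Necessity of the Recession Conditions

A particular system may have the Farkas property without satisfying (**E**), for instance because (**C**) holds. The two theorems below show that the conditions are necessary when the property is required of a whole class of systems.

**Theorem 5.1.** *Let $(P_t)_{t\in\overline T}$ be closed convex cones in $\mathbb{R}^n$, and let $S\subset T$. Let $\mathcal S$ be the class of systems satisfying* (**A**) *in which $R_t=P_t$ for all $t\in\overline T$, the functions $f_t$, $t\in T$, are real-valued, and all indices in $S\cup\{0\}$ are strict. The following statements are equivalent:*

(*a*) *the cones $P_t$ satisfy* (**E1**) *with finite sets $J\subset S\cup\{0\}$;*

(*b*) *for every system in $\mathcal S$ and all $v$ and $\alpha$,* (*i*) *implies* (*iii*).

**Proof.** $[(a)\Rightarrow(b)]$ This follows from Theorem 4.1.

$[(b)\Rightarrow(a)]$ We identify $\mathbb{R}^n$ with its dual and use the Euclidean norm. Suppose that (*a*) fails. Then there are a chain $\tau^0,\dots,\tau^k$, with directions $z_1,\dots,z_k$ as in (2), and a vector $z\in R(\tau^k)$ such that (3) fails for $\tau^k$ and every finite $J\subset S\cup\{0\}$.

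For $t\in I:=\tau^k\setminus(\tau^k)_z$, put

$$G_t:=\{u\in P_t^\circ\mid\|u\|=1,\ u(z)<0\},\qquad c_t:=\inf_{u\in G_t}|u(z)|.$$

Since $z\in P_t$ and $-z\notin P_t$, the set $G_t$ is nonempty and dense in the unit sphere of $P_t^\circ$. Hence $P_t$ contains the ball of center $z$ and radius $c_t$. It follows that $\inf_{t\in I\setminus J}c_t=0$ for every finite $J\subset S\cup\{0\}$.

Therefore either $c_t\to0$ along a sequence of distinct indices, or $c_{t_*}=0$ for some $t_*\in I\setminus(S\cup\{0\})$. In both cases we find $t_m\in I$ and $u_m\in G_{t_m}$ such that

$$u_m\to w,\qquad\|w\|=1,\qquad w(z)=0,$$

where the $t_m$ are distinct in the first case and all equal to $t_*$ in the second. Since $t_m\in\tau^k$, we also have $w(z_j)=0$ for $j=1,\dots,k$.

We now define real-valued convex functions $g_t$, $t\in\overline T$. Let $d_t$ be the distance to $P_t$. If $t\in\tau^{j-1}\setminus\tau^j$ for some $j\le k$, choose $a_t\in P_t^\circ$ with $a_t(z_j)<0$ and set

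$$g_t:=d_t^2+a_t-1.$$

Then

$$g_t(x+sz_j)\to-\infty\quad\text{as }s\to\infty,\quad\text{for every }x. \tag{5}$$

For the indices $t_m$, set, according to the case,

$$g_{t_m}:=\max\{d_{t_m}-1,\ u_m-\tfrac12\}\qquad\text{or}\qquad g_{t_*}:=\max\Big\{d_{t_*}-1,\ \sup_{m\ge1}\tfrac1m\big(u_m-\tfrac12\big)\Big\}.$$

For the remaining $t\in\tau^k$, set $g_t:=d_t-1$.

Each $g_t$ has recession cone $P_t$. Moreover $g_t(0)<0$, with the sole exception $g_{t_*}(0)=0$ in the second case. Thus the system given by $f_t:=g_t$, $t\in T$, and $C:=\{g_0\le0\}$ belongs to $\mathcal S$. Its solutions satisfy $u_m(x)\le\frac12$ for all $m$, so (*i*) holds with $v=-w$ and $\alpha=-\frac12$.

Fix a finite set $F\subset\overline T$ containing $0$, and let $\varepsilon>0$. For $t\in\tau^k$ and $s\ge0$ we have $d_t(w+sz)\le1$. Each $u_m(w+sz)$ is at most $1$ and tends to $-\infty$ as $s\to\infty$. Hence, for large $s$, the point $w+sz$ satisfies $g_t\le0$ for all $t\in F\cap\tau^k$, except that for $t_*$ we obtain only $g_{t_*}\le\varepsilon$.

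Add to this point large multiples of $z_k,z_{k-1},\dots,z_1$, in that order. Adding a multiple of $z_j$ changes neither $v$ nor the functions indexed by $\tau^j$, and by (5) it makes those indexed by $F\cap(\tau^{j-1}\setminus\tau^j)$ nonpositive. We reach $x\in C$ with $v(x)=-1$ and $f_t(x)\le\varepsilon$ for all $t\in F\cap T$. Consequently the supremum in (*iii*) is at most $-1$, and (*b*) fails. $\square$

When $P_0=\mathbb{R}^n$ and $S=\emptyset$, Proposition 4.5 shows that (*a*) is just (**F1**). When $T$ is finite and $S=T$, (*a*) always holds, in agreement with Slater's theorem. Ernst and Volle [7] obtained a different kind of converse for ordinary convex programs, by fixing the objective function or the feasible set rather than the recession cones of the constraints.

In infinite dimensions recession cones carry no information about solidity, so a different class is needed. Recall that (**D**) survives the addition of arbitrary constraints. We ask for much less. A *linear extension* of $\sigma$ is obtained by adding one inequality $u_0(x)\le\beta_0$, where $u_0\in X^*$ may be zero, together with any family of inequalities $u(x)\le\beta$ whose slopes satisfy

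$$u\in D\cup\big(R\cap\{u_0\le0\}\big)^\perp.$$

Thus each of these slopes either occurs already in the linearization of $\sigma$ or vanishes on the new recession cone.

**Theorem 5.2.** *Let $X$ be a Banach space, and let $\sigma$ satisfy* (**A**) *with $\operatorname{int}A\ne\emptyset$. The following statements are equivalent:*

(*a*) *$\sigma$ satisfies* (**F**);

(*b*) *for every consistent linear extension of $\sigma$ and all $v$ and $\alpha$,* (*i*) *implies* (*iii*).

**Proof.** $[(a)\Rightarrow(b)]$ By Proposition 4.5 and Theorem 4.1, it suffices to verify (**F**) for a linear extension $\sigma'$. Its recession cone is $R'=R\cap\{u_0\le0\}$. The span $E'$ of $R'$ lies in $E$, and $N(\sigma')=N\cap\ker u_0$. This gives (**F2**). Since $\sigma_E\subset\sigma'_{E'}$ and $N(\sigma')\subset N(\sigma'_{E'})\subset N(\sigma_E)=E$, Lemma 2.2 gives (**F3**).

Let $z\in R'$, and let $u$ be an added slope with $u(z)<0$. If $u\in\operatorname{dom}f_t^*$, then $-z\notin R_t$ and $R_t\subset\{u\le0\}$, so the intersection in (**F1**) is unaffected. The only other possibility is $u=u_0$, and then $z$ is interior to $\{u_0\le0\}$. Thus (**F1**) holds.

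$[(b)\Rightarrow(a)]$ After a translation, $0\in\operatorname{int}A$. All the functions in a linear extension are then finite and continuous at $0$. Hence every consistent linear extension has the Farkas property.

Let $M:=\operatorname{cone}D$ and $V:=M-M$. For $w\in M$, put

$$M_w:=M-\mathbb{R}_+w,\qquad L_w:=M_w\cap-M_w.$$

We shall use three elementary facts. First, if a finite sum of elements of $M_w$ lies in $L_w$, so does each term; we call this the *face property*. Second, $w\in L_w$, and $w'\in M\cap L_w$ implies $L_{w'}\subset L_w$. Third,

$$M_w-\mathbb{R}_+e=M_{w+m}\qquad\text{if }e=m-kw,\ m\in M,\ k\ge0. \tag{6}$$

*Step 1: $M_w$ is weak\*-closed for every $w\in M$.* Add to $\sigma$ the inequalities $-w(x)\le0$ and $u(x)\le0$, $u\in D$. Since $R\subset A$, the new solution set is $R\cap\{w\ge0\}=M_w^\circ$. Every element of $M_w^{\circ\circ}$ is bounded above on this set, and so belongs to $M_w$ by the Farkas property. It follows also that $L_w=(R\cap\{w\ge0\})^\perp$.

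*Step 2: for every $w\in M$ there is $\kappa_w\ge1$ such that*

$$\|p\|\le\kappa_w\operatorname{dist}(p,L_w)\qquad\text{for all }p\in\operatorname{cone}(D\setminus L_w). \tag{7}$$

Put $H:=L_w^\perp$ and $Q:=(D\setminus L_w)^\circ$, both taken in $X$. Given $y\in A\setminus H$, let $\tau$ consist of $\sigma$ and the inequalities

$$u(x)\le\max\{u(y),0\}\quad(u\in L_w),\qquad u(x)\le0\quad(u\in D\setminus L_w).$$

This is a linear extension, with $u_0=-w$, and $0$ solves it. By the face property, the last group of inequalities cannot take part in the representation of an element of $K(\tau)\cap(L_w\times\mathbb{R})$. All the other constraints hold at $y$. Hence $h_\tau(u)\ge u(y)$ for $u\in L_w$.

Choose $\bar u\in L_w$ with $\bar u(y)>0$. The Farkas property gives $x\in A(\tau)\subset Q$ with $\bar u(x)>0$. Every $u\in L_w$ that vanishes at $y$ also vanishes at $x$. Thus $x\in\theta y+H$, where $\theta=\bar u(x)/\bar u(y)>0$, and so $y\in Q+H$.

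We have shown that the cone $Q+H$ contains $A$, and therefore equals $X$. The multifunction $\xi\mapsto\xi+Q$, from $H$ onto $X$, has closed convex graph. By the Robinson–Ursescu open mapping theorem [13, Section 1.3], it maps the unit ball onto a neighborhood of zero. Hence there is $\kappa_w\ge1$ such that each $x$ with $\|x\|\le1$ is $q+\xi$, with $q\in Q$, $\xi\in H$ and $\|\xi\|\le\kappa_w$. For $p$ as in (7) and $l\in L_w$,

$$p(x)\le p(\xi)=(p-l)(\xi)\le\kappa_w\|p-l\|.$$

This proves (7).

*Step 3: there is no strictly increasing sequence $L_{w_1}\subsetneq L_{w_2}\subsetneq\cdots$.* Suppose there is one. Choose $\varepsilon_j>0$ with $\varepsilon_j\|w_j\|\max_{k\le j}\kappa_{w_k}\le2^{-j}$. By Step 1, $w:=\sum_j\varepsilon_jw_j$ belongs to $M$, and

$$\kappa_{w_k}\operatorname{dist}(w,L_{w_k})\le2^{-k}.$$

Write $w$ as a finite positive combination of elements of $D$, and let $p$ be the sum of those terms which lie outside $\bigcup_kL_{w_k}$. For large $k$ we have $w-p\in L_{w_k}$, so (7) gives $\|p\|\le2^{-k}$. Thus $p=0$ and $w\in L_{w_k}$ for some $k$. Since $w-\varepsilon_{k+1}w_{k+1}\in M$, the face property yields $w_{k+1}\in L_{w_k}$. Then $L_{w_{k+1}}\subset L_{w_k}$, a contradiction.

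*Step 4: $\dim(V/L_0)<\infty$.* Suppose not. By Step 3 there is a maximal subspace $L_{w_0}$ among the $L_w$ of infinite codimension in $V$. This step uses only the conclusions of Steps 1–3, which by (6) remain true for the pair $(M_{w_0},D\cup\{-w_0\})$ in place of $(M,D)$. Within this step we may therefore assume that

$$\dim(V/L_0)=\infty,\qquad\dim(V/L_w)<\infty\quad\text{for all }w\in M\setminus L_0. \tag{8}$$

Choose $L_{\bar w}$ maximal among the $L_w$ different from $V$, and fix $a\in M_{\bar w}\setminus L_{\bar w}$. Let $b\in M_{\bar w}$. Since this cone is closed and does not contain $-a$, there is a largest $s\ge0$ such that $e:=b-sa\in M_{\bar w}$. If $e\notin L_{\bar w}$, then (6) and maximality give $M_{\bar w}-\mathbb{R}_+e=V$. In that case $e-\eta a\in M_{\bar w}$ for some $\eta>0$, contradicting the choice of $s$. Hence

$$M_{\bar w}=L_{\bar w}+\mathbb{R}_+a.$$

As $L_{\bar w}$ is weak\*-closed, there is $z\in L_{\bar w}^\perp$ with $a(z)=-1$. The set $\Pi:=\{w\in M\mid w(z)=-1\}$ is nonempty, and by (7) its subset

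$$\Delta:=\{u/|u(z)|\mid u\in D,\ u(z)<0\}$$

is bounded by $\kappa_{\bar w}\|a\|$.

Let $w\in\Pi$. By (8) there is $b\in L_w\setminus L_0$ with $b(z)=0$. The line $w+\mathbb{R}b$ is not contained in the closed cone $M$, so its intersection with $M$ has an endpoint $w'$. Then $w'\in\Pi\cap L_w$. Also $b\notin L_{w'}$, for otherwise $w'\pm\eta b\in M$ for some $\eta>0$. Thus $L_{w'}\subsetneq L_w$.

Repeating this construction gives $w_k\in\Pi$ with $L_{w_k}$ strictly decreasing. Writing $w_k$ as a positive combination of elements of $D$ and using the face property, we find a point of $\Delta$ in each $L_{w_k}$. Let $w$ be a weak\* cluster point of this bounded sequence. By Step 1, $w\in\Pi\cap\bigcap_kL_{w_k}$. So $w\in M\setminus L_0$, and yet $L_w\subset\bigcap_kL_{w_k}$ has infinite codimension in $V$. This contradicts (8).

Returning to the original system, we have $E\subset L_0^\perp$ and $N=V^\perp$. Hence (**F2**) holds.

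*Step 5: condition* (**F1**). Let $z\in R$ and $G:=\{u\in M\mid u(z)=0\}$. By Step 4 we can choose $w\in G$ whose class is in the relative interior of $G/L_0$. Then

$$\{u\in M_w\mid u(z)=0\}=G-\mathbb{R}_+w$$

is a subspace, and so equals $L_w$. Thus $u\mapsto-u(z)$ is positive at every nonzero point of the closed cone $M_w/L_w$ in the finite-dimensional space $V/L_w$. By compactness it dominates a positive multiple of $\operatorname{dist}(u,L_w)$ on $M_w$. Together with (7), this gives $c>0$ such that

$$-u(z)\ge c\|u\| \tag{9}$$

for all $u\in D$ with $u(z)<0$.

If $-z\notin R_t$, such functionals are norm dense in the convex set $\operatorname{dom}f_t^*$. Hence (9) holds throughout $\operatorname{dom}f_t^*$, and $R_t$ contains the ball of center $z$ and radius $c$. This proves (**F1**).

*Step 6: condition* (**F3**). By Proposition 4.5, $\sigma_E=\sigma_z$ for some $z\in R$, and $N(\sigma_E)=E$. In particular $E$ is closed and $N(\sigma_E)^\perp=L_0$. For $t\notin\sigma_E$, inequality (9) shows that $\operatorname{dom}f_t^*\cap L_0\subset\{0\}$, and we have $f_t^*(0)\ge0$. The face property therefore gives

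$$K\cap(L_0\times\mathbb{R})=K(\sigma_E).$$

The function $h_\sigma$ is finite, nonnegative and sublinear on $L_0$. Let $\Phi$ be the set of all linear functionals $\varphi$ on $L_0$ with $\varphi\le h_\sigma$.

Suppose that some $\varphi\in\Phi$ is not weak\*-continuous, so that $\ker\varphi$ is weak\*-dense in $L_0$. Consider the consistent linear extension

$$\tau:=\sigma\cup\{u(x)\le\max\{\varphi(u),0\},\ u\in L_0\}.$$

Its solutions are annihilated by $\ker\varphi$, and hence by $L_0$. On the other hand, the face property gives $h_\tau\ge\varphi$ on $L_0$. Any $u$ with $\varphi(u)>0$ then contradicts the Farkas property.

Thus $\Phi\subset X/E$. This set is convex and, by Tychonoff's theorem, weakly compact. So is $\operatorname{conv}(\Phi\cup-\Phi)$, and therefore

$$U:=\{u\in L_0\mid|\varphi(u)|\le1\text{ for all }\varphi\in\Phi\}$$

is a Mackey neighborhood of zero in $L_0$. By the Hahn–Banach theorem, $h_\sigma\le1$ on $U$. Hence $U\times\{2\}\subset K(\sigma_E)$, which proves (**F3**). $\square$

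No finite-dimensionality or compactness is assumed in (*b*); both are forced by it. In particular, the image of $A$ in $X/E$ has interior points and is contained in $\Phi$. Under the hypotheses of Theorem 5.2, statement (*b*) thus implies that $X/E$, and hence $X/N$, is reflexive.

## 6. Duality for Convex Programs

Let $f:X\to\mathbb{R}\cup\{+\infty\}$ be proper and convex, and consider the problem of minimizing $f$ over $A$.

**Corollary 6.1.** *Let $\sigma$ satisfy* (**A**) *and* (**E**), *and let $f$ be finite and continuous at some point of $A$. Then*

$$\inf_{x\in A}f(x)=\sup_{\lambda\in\mathbb{R}_+^{(T)}}\ \inf_{x\in C}\Big\{f(x)+\sum_{t\in T}\lambda_tf_t(x)\Big\}.$$

*Consequently, $a\in A\cap\operatorname{dom}f$ is a minimizer if and only if for each $\rho>0$ there is $\lambda\in\mathbb{R}_+^{(T)}$ such that $f+\sum_t\lambda_tf_t\ge f(a)-\rho$ on $C$.*

**Proof.** The inequality $\ge$ is clear, so we may assume that $\gamma:=\inf_Af$ is finite. Then $(0,-\gamma)\in\operatorname{epi}(f+\delta_A)^*$. By (1) there is $(v,\beta)\in\operatorname{epi}f^*$ such that $v\ge\gamma+\beta$ on $A$. Apply Theorem 4.1 with $\alpha=\gamma+\beta$ and use $f\ge v-\beta$. $\square$

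In contrast with the recession theorems in [6, 11], no condition is imposed on the directions of recession of $f$. Neither optimal value is claimed to be attained.
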